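# The Upper Tail of the Number of Fixed Points in Random Networks of High Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—The random energy model on the $n$-cube has $M=2^n/(n+1)$ fixed points on average. For each fixed $x>1$, the probability of at least $xM$ fixed points is shown to be $e^{-(I(x)+o(1))M}$, with $I$ explicit. The rate is a Legendre transform of a dilogarithm up to the critical value $x=2\log 2$, and equals $x\log 2-\pi^2/12$ beyond it. The exponent is also found for counts of larger order than $M$. These results hold on all regular bipartite graphs of degree $n\to\infty$ in which two vertices have $o(n)$ common neighbors. Nonhomogeneous Gaussian networks of degree at least $n/2+2\sqrt{n\log n}$ have the same rate $I$, whereas those of degree at most $n/2-2\sqrt{n\log n}$ have rate zero. The mean is asymptotic to $M$ at both edges of this window.**

***Index Terms*—Neural networks, random energy model, fixed points, large deviations, symmetry breaking.**

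## I. INTRODUCTION

A symmetric network of threshold elements descends an energy function on the cube $\{-1,1\}^n$ and comes to rest at a local minimum. Baldi and Venkatesh [1] computed the mean number of these fixed points for Gaussian interactions. For nonhomogeneous networks of degree near $n/2$ they obtained $M=2^n/(n+1)$. They noted that this is also the mean in Derrida's random energy model [2], where the energies of the states are independent. In that model the count is asymptotically normal with variance asymptotic to $M/2$ ([1, Theorems 4 and 5], [3], [4]).

We ask how far these statements can be pushed. Does the normal approximation describe the chance of an excess of fixed points? Does a network with the mean of the random energy model also have its tail? Informally, the answers are as follows.

> In the random energy model, exceeding the mean by any fixed factor is exponentially more likely than the normal approximation predicts. Past the factor $2\log 2$, each further fixed point only halves the probability, to leading exponential order. Gaussian networks inherit this tail when their degree is slightly above $n/2$, and have a much heavier one when it is slightly below.

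General inequalities for locally dependent sums [5] give tail exponents of order $2^n/n^2$, which is too small by a factor $n$. Majumdar and Martin [6] raised the large deviation problem for lattices and solved it for a chain. The closest earlier work is by Sollich, Majumdar, and Bray [7]. They weight a landscape by a factor $z$ per minimum, solve the model on complete bipartite graphs and on the Bethe lattice, and find an ordering transition, located at $z=2$ in mean field theory. The critical value $2$, the mechanism of sublattice ordering, and the expression in Corollary 1b) are theirs. Our formulas for $z<2$ should likewise be read as counterparts of their Bethe lattice solution at large connectivity. Their calculations use the special structure of those graphs. We know of no earlier determination of the upper tail exponent for the cube, for high-dimensional lattices, or for these Gaussian networks.

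The upper bound combines an exact martingale with a covering lemma. The proof of the lemma borrows the idea of low-complexity gradients from Chatterjee and Dembo [8], and tangent sequences from decoupling theory [9]. The lower bound is a construction, analyzed by the differential equation method [10]. Past the critical value, the construction favors states of one parity.

Section II introduces the models and the martingale. Section III treats the random energy model, and Section IV treats networks. Two lemmas are proved in the appendixes.

Logarithms are natural, and $\Phi$ and $\varphi$ are the standard normal distribution function and density. A sequence of events is *negligible* if, for every fixed $K$, its probabilities are eventually below $e^{-KM}$. The letter $C$ denotes constants independent of $n$.

## II. NETWORKS AND RANDOM LANDSCAPES

*Definition 1:* The *nonhomogeneous Gaussian network of degree $d$*, $1\le d\le n-1$, has energy
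$$H(\sigma)=-\sum_{2\le |J|\le d+1}w_J\prod_{i\in J}\sigma_i,\qquad \sigma\in\{-1,1\}^n,$$
where $J\subseteq\{1,\dots,n\}$ and the $w_J$ are independent standard normal variables. Its fixed points are the strict local minima of $H$ under single flips. Their number is $G_{n,d}$.

*Definition 2:* A sequence of finite $n$-regular bipartite graphs, $n\to\infty$, is *admissible* if the largest number of common neighbors of two distinct vertices is $o(n)$. The *random energy model* assigns independent standard normal energies to the vertices. Its number of local minima, or fixed points, is $G$.

The $n$-cubes are admissible. So are the tori $(\mathbb Z/2\ell\mathbb Z)^{n/2}$ with arbitrary $\ell=\ell_n\ge2$. Fix an admissible sequence with vertex set $V=V_0\cup V_1$, and put
$$N=|V|,\qquad D=n+1,\qquad M=N/D=\mathbf EG.$$
Let $B(v)$ consist of $v$ and its neighbors. Define
$$Af(v)=\frac1D\sum_{w\in B(v)}f(w),\qquad \langle f,g\rangle=\frac1N\sum_v f(v)g(v),\qquad \|f\|^2=\langle f,f\rangle .$$
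The matrix $A$ is symmetric and stochastic. By admissibility,
$$\kappa:=\frac1D\Big(1+\max_{v\ne w}|B(v)\cap B(w)|\Big)\to0 .$$
The entries $A^2(v,w)=|B(v)\cap B(w)|/D^2$ sum to one over $w$. It follows that $M\to\infty$ and
$$A^4(v,v)=\sum_wA^2(v,w)^2\le\kappa/D. \tag{1}$$

Only the order of the energies matters. We generate it as the order of first appearance in a sequence $X_1,X_2,\dots$ of independent uniform vertices. For a finite sequence $s$ of vertices, let $\chi_s$ be the indicator of the *uncovered* set $V\setminus\bigcup_{v\in s}B(v)$, and put
$$F_1(s)=\langle\chi_s,1\rangle,\qquad F_2(s)=\langle\chi_s,A\chi_s\rangle .$$
Write $\chi_k=\chi_{(X_1,\dots,X_k)}$, $q_k=F_2(X_1,\dots,X_k)$, and $f_k=A\chi_{k-1}(X_k)\in[0,1]$. A vertex is a local minimum exactly when it is uncovered at its first appearance. Also, $Df_k$ is the number of vertices first covered at step $k$. Hence, almost surely,
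$$G=\sum_{k\ge1}\chi_{k-1}(X_k),\qquad \sum_{k\ge1}f_k=M. \tag{2}$$

*Proposition 1:* Let $z=1+u$ with $0\le u<1$. Put $\psi(s)=-\log(1-s)$ and
$$R=\sum_{k\ge1}\psi(uf_k)-\sum_{k\ge0}\psi(u^2q_k).$$
Then $\mathbf E[z^Ge^{-R}]\le1$. In particular,
$$\mathbf Ez^G\le(2-z)^{-M}. \tag{3}$$

*Proof:* Since $\langle A\chi,1\rangle=\langle\chi,1\rangle$, we have
$$\langle1+u\chi,\,1-uA\chi\rangle=1-u^2\langle\chi,A\chi\rangle .$$
Therefore
$$\prod_{j=1}^k\frac{(1+u\chi_{j-1}(X_j))(1-uf_j)}{1-u^2q_{j-1}}$$
is a positive martingale with mean one. It equals $z^Ge^{-R}$ once all vertices are covered, so Fatou's lemma gives the first claim. Convexity gives $\psi(uf_k)\le f_k\psi(u)$. Thus $R\le M\psi(u)$ by (2), which proves (3). □

## III. RANDOM ENERGY MODEL

### A. Fixed Multiples of the Mean

For $z\ge1$ and $x\ge1$ define
$$\Lambda(z)=\int_0^\infty\log\big(1+(z-1)e^{-t}\big)\,dt,\qquad I(x)=\max_{1\le z\le2}\{x\log z-\Lambda(z)\}.$$
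Thus $\Lambda(z)=-\mathrm{Li}_2(1-z)$ and $\Lambda(2)=\pi^2/12$. The function $z\Lambda'(z)=z\log z/(z-1)$ increases from $1$ to $2\log2$ on $[1,2]$. Hence $I$ is continuous, and
$$I(x)=\begin{cases}x\log z-\Lambda(z),\ \text{ where } \dfrac{z\log z}{z-1}=x, & 1<x\le2\log2,\\[2mm] x\log2-\pi^2/12, & x\ge2\log2 .\end{cases}$$

The first lemma says that a random sequence practically never covers the graph appreciably better than it does on average. It is proved in Appendix A.

*Lemma 1:* Fix $T,\epsilon>0$ and $i\in\{1,2\}$. The event
$$F_i(X_1,\dots,X_m)\le e^{-im/M}-\epsilon$$
is negligible, uniformly in $m\le TM$.

*Proposition 2:* For fixed $1\le z<2$, $\ \limsup M^{-1}\log\mathbf Ez^G\le\Lambda(z)$.

*Proof:* Put $u=z-1$. Constants $C$ in this proof depend only on $u$. Fix $\epsilon>0$ and $T\ge1$, and let $m=\lfloor TM\rfloor$. Consider three conditions:

1. $q_k\ge e^{-2k/M}-\epsilon/T$ for all $k\le m$;
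2. $F_1((X_k)_{k\in J})\ge e^{-|J|/M}-\epsilon$ for every $J\subseteq\{1,\dots,m\}$;
3. $F_1(X_1,\dots,X_m)\le\epsilon$.

Failure of 1 or 2 is negligible, by Lemma 1 and a union bound over $m+1+2^m$ events. For 3, note that $e^{-f}\le1-f/2$ on $[0,1]$. The conditional mean of $e^{-f_k}$ is therefore at most $e^{-\epsilon/2}$ while the uncovered fraction exceeds $\epsilon$. By (2), condition 3 fails with probability at most $e^{M-\epsilon m/2}$.

Assume all three conditions. Vertices first covered at steps in $J$ are covered by $(X_k)_{k\in J}$, so condition 2 gives
$$\sum_{k\in J}f_k\le M(1-e^{-|J|/M}+\epsilon).$$
Taking $J=\{k\le m:f_k>c\}$ for $c\in[0,1]$, we obtain
$$\frac1M\sum_{k\le m}(f_k-c)_+\le\sup_{t\ge0}(1-e^{-t}-ct)+\epsilon=\int_0^\infty(e^{-t}-c)_+\,dt+\epsilon .$$
Now $\psi(uf)=uf+\int_0^1(f-c)_+\,u^2\psi''(uc)\,dc$ and $\psi''>0$. Hence
$$\frac1M\sum_{k\le m}\psi(uf_k)\le\int_0^\infty\psi(ue^{-t})\,dt+C\epsilon .$$
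Condition 3 gives $\sum_{k>m}\psi(uf_k)\le\psi(u)\epsilon M$, and condition 1 gives
$$\frac1M\sum_{k\ge0}\psi(u^2q_k)\ge\int_0^T\psi(u^2e^{-2t})\,dt-C\epsilon .$$
Since $\psi(s)-\psi(s^2)=\log(1+s)$, it follows that $R\le(\Lambda(z)+C\epsilon)M$ when $T$ is large.

As $T$ can be arbitrarily large, the event $\mathcal B=\{R>(\Lambda(z)+C\epsilon)M\}$ is negligible. Choose $p>1$ with $z^p<2$. Proposition 1 and Hölder's inequality give
$$\mathbf Ez^G\le e^{(\Lambda(z)+C\epsilon)M}+(2-z^p)^{-M/p}\,\mathbf P(\mathcal B)^{1-1/p}.$$
The last term tends to zero, and $\epsilon$ was arbitrary. □

The matching construction is given in Appendix B. It has the following properties.

*Lemma 2:* Fix $x\ge1$ and $\epsilon>0$. There are constants $T$, $C$, and $x_1>x$, and laws $\mathbf Q$ for the sequence $(X_k)$, such that with $m=\lfloor TM\rfloor$:

a) given the past, $X_k$ takes each value with probability at most $C/N$, and is uniform for $k>m$;

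b) with $\mathbf Q$-probability tending to one,
$$\sum_{k\le m}\chi_{k-1}(X_k)\ge x_1M\qquad\text{and}\qquad\log\frac{d\mathbf Q}{d\mathbf P}\le(I(x)+\epsilon)M .$$

In particular, for any events $\mathcal A$,
$$\mathbf Q(\mathcal A)\to1\quad\Longrightarrow\quad\mathbf P(\mathcal A)\ge(1-o(1))\,e^{-(I(x)+\epsilon)M}. \tag{4}$$

*Theorem 1:* For every admissible sequence and every fixed $x\ge1$,
$$\lim\frac1M\log\mathbf P\{G\ge xM\}=-I(x).$$

*Proof:* Markov's inequality and Proposition 2 bound the upper limit by $\Lambda(z)-x\log z$ for $1\le z<2$. By continuity the bound also holds at $z=2$. For the lower limit, apply (4) to $\{G\ge xM\}$ and let $\epsilon\to0$. □

The normal approximation with variance $M/2$ would give the rate $(x-1)^2$. For $1<x\le2\log2$, the slope $s=I'(x)$ satisfies $x=s/(1-e^{-s})>1+s/2$, and afterwards the slope is constant. Consequently
$$I(x)<(x-1)^2\quad\text{for every }x>1,$$
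and $I(1+y)=y^2-\frac29y^3+O(y^4)$ as $y\downarrow0$. The normal law of [1, Theorem 5] therefore cannot be extended to any fixed relative excess, even at the level of exponents.

### B. The Far Tail

*Theorem 2:* For every admissible sequence and all integers $k\le N/2$ with $k/M\to\infty$,
$$\log\mathbf P\{G\ge k\}\sim\log\left[\binom{N/2}{k}\Big/\binom Nk\right].$$

*Proof:* The ratio in brackets is the probability that the $k$ lowest vertices all lie in $V_0$. In that case each of them is a local minimum, which proves the lower bound. For the upper bound, pass to a subsequence on which $k/N\to r$.

*Case 1: $r=0$.* The logarithm of the ratio is asymptotic to $-k\log2$. By (3), $\mathbf P\{G\ge k\}\le z^{-k}(2-z)^{-M}$. Use $M=o(k)$ and let $z\uparrow2$.

*Case 2: $r>0$.* We use the comparison with $K_{n,n}$ due to Galvin and Tetali [11], proved through Hölder's inequality as in [12]. Fix $z>2$ and expand
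$$z^G=\sum_{S\subseteq V}(z-1)^{|S|}\,\mathbf 1\{\text{every vertex of }S\text{ is a local minimum}\}.$$
Give each vertex a spin consisting of its energy and an optional mark of weight $z-1$. Then $\mathbf Ez^G$ is the product measure of the configurations in which, on each edge, a marked endpoint is lower than the other endpoint.

Integrating out each $w\in V_1$ leaves a function $\phi_w$ of the $n$ neighboring spins. Finner's inequality [13] states that if each coordinate of a product space enters exactly $n$ nonnegative functions $\phi_w$, then $\int\prod_w\phi_w\le\prod_w(\int\phi_w^n)^{1/n}$, each integral on the right being over the coordinates of $\phi_w$. Here $\int\phi_w^n$ is $\mathbf Ez^G$ computed on $K_{n,n}$.

On $K_{n,n}$ all minima lie on one side. Take uniform energies and condition on the lowest energy $y$ of the other side, as in [7]. This gives
$$\int\phi_w^n\le2n\int_0^1(1-y)^{n-1}(1+(z-1)y)^n\,dy\le2nz\Big(\frac{z^2}{4(z-1)}\Big)^{n-1}.$$
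Thus, on the original graph,
$$\limsup\frac1N\log\mathbf Ez^G\le\frac12\log\frac{z^2}{4(z-1)}. \tag{5}$$
For $r<1/2$, take $z=(2-2r)/(1-2r)$. Direct calculation gives
$$\frac12\log\frac{z^2}{4(z-1)}-r\log z=\int_0^r\log\frac{1/2-s}{1-s}\,ds. \tag{6}$$
The right side is the limit of $N^{-1}\log[\binom{N/2}k/\binom Nk]$, so Markov's inequality finishes the proof. The case $r=1/2$ follows by monotonicity in $k$ and continuity of the integral. □

*Corollary 1:* For every admissible sequence and fixed $z$:

a) if $1\le z<2$, then $M^{-1}\log\mathbf Ez^G\to-\mathrm{Li}_2(1-z)$;

b) if $z>2$, then $N^{-1}\log\mathbf Ez^G\to\frac12\log\dfrac{z^2}{4(z-1)}>0$.

*Proof:* The upper bounds are Proposition 2 and (5). For the lower bounds use $\mathbf Ez^G\ge z^k\mathbf P\{G\ge k\}$. In a), apply Theorem 1 with $x=z\Lambda'(z)$. In b), apply Theorem 2 and (6). □

So $\log\mathbf Ez^G$ changes order at $z=2$, from $N/n$ to $N$. The hypothesis on common neighbors cannot be dropped. On $K_{n,n}$ one has $M\to2$ and $\mathbf Ez^G\to z/(2-z)$ for $z<2$ [7], which disagrees with a).

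## IV. NONHOMOGENEOUS NETWORKS

In this section $V$ is the $n$-cube, so $N=2^n$ and $M=2^n/(n+1)$.

*Theorem 3:* Fix $x>1$, and let $1\le d=d_n\le n-1$.

a) If $d\ge n/2+2\sqrt{n\log n}$, then $M^{-1}\log\mathbf P\{G_{n,d}\ge xM\}\to-I(x)$.

b) If $d\le n/2-2\sqrt{n\log n}$, then $M^{-1}\log\mathbf P\{G_{n,d}\ge xM\}\to0$.

c) If $|d-n/2|\le3\sqrt{n\log n}$, then $\mathbf EG_{n,d}\sim M$.

Part c) falls under the statement of [1, Theorem 3]. We verify it because the estimate used there does not reach the lower edge of this window.

*Proof of a):* Supply independent standard normal weights for the missing sets $J$, and put
$$g(\sigma)=-N^{-1/2}\sum_{\text{all }J}w_J\prod_{i\in J}\sigma_i .$$
By orthogonality of the monomials, $g$ is a random energy model. Let $\Pi$ be the orthogonal projection onto the missing monomials. Then $N^{-1/2}H=g-\Pi g$, and $H$ is independent of $\Pi g$. Each diagonal entry of $\Pi$ equals the fraction $\gamma$ of missing monomials. Hoeffding's inequality gives $\gamma=O(n^{-8})$.

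*Upper bound.* Let $\eta=e^{-n^2}$. If every missing weight has modulus at most $\eta/\sqrt N$, then $\max|\Pi g|\le\eta$. This event is independent of $H$ and has probability $e^{-O(n^2\gamma N)}=e^{-o(M)}$.

Enumerate $V$. Call a vertex *tied* if its value under $g$ is within $2\eta$ of the value of an earlier neighbor. Given the earlier values, this has probability at most $2n\eta$. For $j=\lceil\epsilon M/D\rceil$, the probability of at least $j$ tied vertices is at most $(2n\eta N)^j$, so that event is negligible.

When $\max|\Pi g|\le\eta$, a fixed point of $H$ that is not one of $g$ lies in $B(v)$ for some tied $v$. Hence
$$e^{-o(M)}\,\mathbf P\{G_{n,d}\ge xM\}\le\mathbf P\{G\ge(x-\epsilon)M\}+(2n\eta N)^j .$$
Apply Theorem 1 and let $\epsilon\to0$.

*Lower bound.* Let $\tau_1<\tau_2<\cdots$ be a Poisson process of rate $N$, independent of $(X_k)$, and put $\vartheta(t)=\Phi^{-1}(1-e^{-t})$. Realize $g$ by setting $g(v)=\vartheta(\tau_k)$, where $k$ is the first index with $X_k=v$. Under $\mathbf P$ these values are independent and standard normal.

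Now give $(X_k)$ the law $\mathbf Q$ of Lemma 2, leaving the Poisson process unchanged. By (4), it suffices to show that, with $\mathbf Q$-probability tending to one, subtracting $\Pi g$ destroys only $o(M)$ of the fixed points in $S=\{X_1,\dots,X_m\}$. All expectations below are under $\mathbf Q$ and restricted to the event $\tau_m\le2m/N$, whose probability tends to one.

Let $p_k$ be the conditional law of $X_k$, and let $\delta_v$ be the unit vector at $v$. Put $a_k=\max\{\vartheta(\tau_k),-\log n\}$, so that $|a_k|\le\log n$ for $k\le m$. Write
$$g=g\mathbf 1_{V\setminus S}+\sum_{k\le m}a_k(\delta_{X_k}-p_k)+\sum_{k\le m}a_kp_k+e .$$
We estimate the four terms in the unnormalized Euclidean norm $|\cdot|_2$.

- Given $(X_k,\tau_k)_{k\le m}$, the values off $S$ are independent normals conditioned to exceed $\vartheta(\tau_m)$. They have variance at most one and mean $O(\sqrt{\log n}/n)$. The projection of the first term thus has mean square at most $\gamma N+O(Nn^{-2}\log n)$.
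- Given the Poisson process, the second term is a martingale. Its projection has mean square at most $m\gamma\log^2n$.
- Every entry of the third term is $O(n^{-1}\log n)$.
- The error $e$ comes from truncation and from repeated vertices. Truncation contributes mean square at most $N\int\vartheta(t)^2\mathbf 1\{\vartheta(t)<-\log n\}\,dt=o(Nn^{-2})$. If $v$ occurs $j$ times among $X_1,\dots,X_m$, then $(j-1)_+^2\le j(j-1)$, which has mean at most $(Cm/N)^2$. Repetitions thus contribute $O(Nn^{-2}\log^2n)$.

Therefore $\mathbf E|\Pi g|_2^2=O(Nn^{-2}\log^2n)$. Now take $\eta=n^{-1/8}$, and call $v$ *bad* if $|\Pi g(v)|>\eta$. With probability tending to one, at most $Nn^{-3/2}$ vertices are bad.

The number $Y_v$ of indices $k\le m$ with $X_k\in B(v)$ is dominated by a binomial variable of bounded mean. Hence $\mathbf E[Y_v;\,Y_v>\log n]=o(1/n)$. The number of $k\le m$ for which $B(X_k)$ contains a bad vertex is then at most
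$$Nn^{-3/2}\log n+\sum_vY_v\mathbf 1\{Y_v>\log n\},$$
which is $o(M)$ in probability.

Finally, call a fixed point $X_k$ of $g$, first appearing at $k\le m$, *fragile* if some neighbor is higher by at most $2\eta$. The derivative $\varphi/(1-\Phi)$ of $\vartheta^{-1}$ is $O(\sqrt{\log n}/n)$ to the left of $\vartheta(2m/N)+2\eta$. Such a neighbor must therefore appear within a deterministic time $O(\eta\sqrt{\log n}/n)=o(1/n)$ after $\tau_k$. By Lemma 2a), the neighbors appear at total rate at most $Cn$. So the expected number of fragile points is $o(M)$.

A fixed point $X_k$ that is not fragile, and has no bad vertex in $B(X_k)$, is also a fixed point of $g-\Pi g$. Since $x_1>x$, this proves a).

*Proof of b):* By Hoeffding's inequality the network has $K=O(Nn^{-8})$ weights. Put $b_i=1$ for all $i$, except that $b_1=2$ when $n$ is odd. Consider the weights $w_{\{i,j\}}=-b_ib_j$, with all others zero. Up to a constant they give the energy $\frac12(\sum_ib_i\sigma_i)^2$.

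There are $\Omega(N/\sqrt n)$ states with $\sum_ib_i\sigma_i=0$, which exceeds $xM$ for large $n$. Each lies at least $2$ below all its neighbors. These states remain fixed points if every weight changes by at most $1/(2K)$. The Gaussian weights fall in this box with probability at least $(CK)^{-K}=e^{-O(Nn^{-7})}=e^{-o(M)}$.

*Proof of c):* At zero margin, [1, Proposition 3] reads
$$\mathbf EG_{n,d}=2^n\sqrt{1+\theta}\int\Phi(t)^n\varphi(t)e^{-\theta t^2/2}\,dt,\qquad\theta=\frac{\binom{n-2}d-1}{\sum_{j<d}\binom{n-2}j}.$$
This equals $M\sqrt{1+\theta}\;\mathbf Ee^{-\theta Z^2/2}$, where $Z$ is the maximum of $n+1$ independent standard normals. In the stated window, each of the last $\lfloor\sqrt{n/\log n}\rfloor$ terms in the denominator is at least a constant times $\binom{n-2}d$. Thus $0\le\theta=O(\sqrt{(\log n)/n})$. Since $Z^2=O(\log n)$ in probability, the claim follows. □

## V. CONCLUSION

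We have determined the upper tail exponent of the random energy model from any fixed multiple of the mean up to the largest possible count. The normal law gives the wrong exponent at every fixed relative excess, and the true rate becomes linear at $2\log2$ times the mean. The agreement between Gaussian networks and the random energy model observed in [1] extends to the rate $I$ just above degree $n/2$, and fails just below it.

We have not determined the rate for $|d-n/2|<2\sqrt{n\log n}$, or the growth of $\mathbf Ez^G$ at $z=2$ exactly. Our construction shows that favoring one parity attains the optimal exponent beyond the critical value. The typical shape of a landscape conditioned on such an excess remains open.

## APPENDIX A
## THE COVERING LEMMA

We prove Lemma 1. We use the standard inequality
$$\nu(\mathcal A)\log\frac1{\pi(\mathcal A)}\le\mathrm{KL}(\nu\,\|\,\pi)+\log2 \tag{7}$$
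for probability measures $\nu,\pi$ and events $\mathcal A$. When $\pi$ is uniform we write $\mathrm{KL}(\nu)$. Let $\mathcal K=\{Af:0\le f\le1\}$.

*Lemma A.1:* For fixed $\eta>0$, the set $\mathcal K$ contains an $\eta$-net, in the norm $\|\cdot\|$, of size $e^{o(M)}$.

*Proof:* By (1), $\operatorname{tr}A^4\le\kappa M$. The eigenvectors of $A$ with eigenvalues of modulus above $\eta/4$ therefore span a space of dimension $o(M)$. Each element of $\mathcal K$ has norm at most one and lies within $\eta/4$ of its projection onto this space. A maximal $\eta$-separated subset of $\mathcal K$ thus projects to an $(\eta/2)$-separated subset of the unit ball. Comparing volumes bounds its size by $(1+4/\eta)^{o(M)}$. □

*Lemma A.2:* Put $h_s=A\chi_s$ if $i=1$, and $h_s=A(\chi_sA\chi_s)$ if $i=2$. Then $h_s\in\mathcal K$, and for every vertex $v$,
$$\Big|F_i(s)-F_i(s,v)-\frac iMh_s(v)\Big|\le\frac\kappa M .$$
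If $s'$ is obtained by replacing $j$ entries of $s$, then $\|h_s-h_{s'}\|\le2\sqrt{2j/M}$.

*Proof:* Appending $v$ subtracts $b=\chi_s\mathbf 1_{B(v)}$ from $\chi_s$. For $i=1$ the decrease is exactly $h_s(v)/M$. For $i=2$ it is $2\langle b,A\chi_s\rangle-\langle b,Ab\rangle$. The first term equals $2h_s(v)/M$, and
$$0\le\langle b,Ab\rangle\le\frac1{ND}\sum_{w\in B(v)}|B(w)\cap B(v)|\le\frac\kappa M .$$
For the last claim, use $\|h_s-h_{s'}\|\le2\|\chi_s-\chi_{s'}\|$ and $\|\chi_s-\chi_{s'}\|^2\le2j/M$. □

*Proof of Lemma 1:* Suppose that along a subsequence, for some $m\le TM$, the event has probability at least $e^{-KM}$ with $K$ fixed. Let $X=(X_1,\dots,X_m)$ be conditioned on the event. Let $p_k$ be the resulting law of $X_k$ given its predecessors. The chain rule gives $\sum_k\mathbf E\,\mathrm{KL}(p_k)\le KM$.

Given $X$, draw $X_k'$ from $p_k$, independently for different $k$. The joint law $\nu$ of $(X,X')$ satisfies $\mathrm{KL}(\nu)\le2KM$. We will show that
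$$\mathbf EF_i(X')\ge e^{-im/M}-o(1) \tag{8}$$
and
$$\mathbf EF_i(X')-\mathbf EF_i(X)\le o(1). \tag{9}$$
Together these contradict $F_i(X)\le e^{-im/M}-\epsilon$.

*Proof of (8).* Let $\xi_k(v)=p_k(B(v))$. Its average over $v$ is $1/M$. By (7), $\max_v\xi_k(v)\le(\mathrm{KL}(p_k)+\log2)/\log M$. Hence
$$\mathbf E\sum_k\|\xi_k\|^2\le\frac{K+T}{\log M}\to0. \tag{10}$$
For vertices $v,w$, put $t_k=\xi_k(v)+\xi_k(w)$. Given $X$, the probability that $X'$ covers neither vertex is at least
$$\prod_k(1-t_k)_+\ge\exp\Big(-\sum_kt_k\Big)-\frac12\sum_kt_k^2 .$$
Average over a uniform $v$ and a uniform $w\in B(v)$. Then $w$ is also uniform on $V$, so Jensen's inequality and (10) give (8) for $i=2$. For $i=1$, use $t_k=\xi_k(v)$.

*Proof of (9).* Put $s_k=(X_1,\dots,X_{k-1},X'_{k+1},\dots,X'_m)$ and $h_k=h_{s_k}$. Telescoping and Lemma A.2 give
$$F_i(X')-F_i(X)=\frac iM\sum_{k\le m}\big[h_k(X_k)-h_k(X_k')\big]+O(T\kappa). \tag{11}$$

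Fix $\theta>0$ and then a small $\eta<\theta/2$. Divide $\{1,\dots,m\}$ into a bounded number of intervals of length at most $\eta^2M/8$. A *profile* is a deterministic sequence $(\tilde h_k)$ of points of the net in Lemma A.1 that is constant on each interval. There are $e^{o(M)}$ profiles. By Lemma A.2, for every outcome some profile satisfies $\|h_k-\tilde h_k\|\le2\eta$ for all $k$.

For a fixed profile, the variables $\tilde h_k(X_k)-\tilde h_k(X_k')$ are bounded martingale differences under $\nu$. By Azuma's inequality and a union bound, with probability $1-o(1)$,
$$\sum_k\big[\tilde h_k(X_k)-\tilde h_k(X_k')\big]\le\theta M\quad\text{for every profile.} \tag{12}$$

For a fixed profile, let $E_k=\{v:|h_k(v)-\tilde h_k(v)|>\theta\}$ if $\|h_k-\tilde h_k\|\le2\eta$, and let $E_k$ be empty otherwise. This set is determined by $s_k$ and has density at most $(2\eta/\theta)^2$.

Under the *uniform* law on $V^{2m}$, reveal $X'$ first and then $X_1,X_2,\dots$. This shows that $X_k\in E_k$ for at least $\theta M$ indices with probability at most $2^m(2\eta/\theta)^{2\theta M}$. Revealing $X$ first and then $X_m',X_{m-1}',\dots$ gives the same bound for $X_k'\in E_k$.

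Let $\mathcal A$ be the event that one of these two things happens for some profile. Its uniform probability is at most $e^{o(M)}2^{TM}(2\eta/\theta)^{2\theta M}$. If $\eta$ is small enough in terms of $\theta,K,T$, then (7) gives $\nu(\mathcal A)\le\theta$ for large $n$.

Outside $\mathcal A$, and when (12) holds, the sum in (11) is at most $\theta M+2(\theta m+\theta M)$. Since $0\le F_i\le1$,
$$\mathbf EF_i(X')-\mathbf EF_i(X)\le(7+4T)\theta+o(1).$$
As $\theta$ was arbitrary, (9) follows. □

## APPENDIX B
## THE BIASED SEQUENCE

We prove Lemma 2.

*Parameters.* Choose $x'>x$ with $I(x')<I(x)+\epsilon$.

- If $x'\le2\log2$, take $z=1+u\in(1,2]$ with $z\log z/u=x'$, and put $a_0=a_1=u$.
- If $x'>2\log2$, take $u=1$ and $z=2$. Put $a_0=a$ and $a_1=1/a$, where $\log(2+a+1/a)=x'$.

In both cases $I(x')=x'\log z-\Lambda(z)$, and for $\{i,j\}=\{0,1\}$,
$$u=\frac{a_i(1+a_j)}{1+a_i},\qquad x'=\frac z{2u}\log\big[(1+a_0)(1+a_1)\big]. \tag{13}$$
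For $t\ge0$ define
$$\ell_i=\log(1+a_ie^{-t}),\qquad c_i=e^{-\ell_j},\qquad\alpha_i=\frac{1+a_i}{1+a_j}\,e^{-t+\ell_j-\ell_i},\qquad\rho_i=c_i(1+u\alpha_i).$$
Then $c_i=1+\ell_j'$, and (13) gives $uc_i\alpha_i=-\ell_i'$. Therefore
$$\rho_i=1+\ell_j'-\ell_i',\qquad\rho_0+\rho_1=2,\qquad\alpha_i'=-\rho_j\alpha_i,\qquad\alpha_i(0)=1. \tag{14}$$
Regard $c,\alpha,\rho$ as functions on $V$ that take the values $c_i,\alpha_i,\rho_i$ on $V_i$. For such a function, a star denotes interchange of the two values.

*The law $\mathbf Q$.* Fix $T$ and let $m=\lfloor TM\rfloor$. For $0\le k<m$, choose $X_{k+1}=v$ with probability $r_k(v)/N$, where
$$r_k=\frac{c\,(1+u\chi_k)}{Z_k},\qquad Z_k=\langle c,1+u\chi_k\rangle .$$
Here and below, functions of $t$ are evaluated at $k/M$. Later steps are uniform. The densities $r_k$ are bounded above and away from zero, which gives part a).

*Lemma B.1:* Let $\zeta_k=\chi_k-\alpha$. Under $\mathbf Q$, $\ \max_{k\le m}\mathbf E\|A\zeta_k\|^2\to0$.

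*Proof:* Let $\phi$ be bounded and constant on each of $V_0,V_1$. Since the graph is bipartite, $A(\phi f)=\phi^*Af+O(1/D)$ for every bounded $f$. In particular,
$$|\langle\phi,\zeta_k\rangle|=|\langle1,A(\phi\zeta_k)\rangle|\le C(\|A\zeta_k\|+1/D). \tag{15}$$
We have $c(1+u\chi_k)=\rho+uc\zeta_k$ and $\langle\rho,1\rangle=1$. Hence
$$|Z_k-1|+\|Ar_k-\rho^*\|\le C(\|A\zeta_k\|+1/D). \tag{16}$$

The difference $\chi_k-\chi_{k+1}=\chi_k\mathbf 1_{B(X_{k+1})}$ has conditional mean $\chi_kAr_k/M$. By (14), the conditional mean of $\zeta_{k+1}-\zeta_k$ is
$$-\frac1M\big[\rho^*\zeta_k+\chi_k(Ar_k-\rho^*)\big]+O(M^{-2}).$$
Its image under $A$ has norm at most $CM^{-1}(\|A\zeta_k\|+o(1))$, uniformly in $k$.

By (1), each martingale increment of $A\zeta_k$ has mean square at most
$$\max_v\|A\mathbf 1_{B(v)}\|^2=\frac{D^2}N\max_vA^4(v,v)\le\frac\kappa M .$$
These increments are orthogonal, and $\zeta_0=0$. Thus $e_k=(\mathbf E\|A\zeta_k\|^2)^{1/2}$ satisfies
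$$e_k\le\sqrt{T\kappa}+o(1)+\frac CM\sum_{l<k}e_l .$$
Gronwall's inequality completes the proof. □

*Proof of Lemma 2b):* The bounded variables $\chi_k(X_{k+1})$ and $\log r_k(X_{k+1})$ have conditional means $\langle r_k,\chi_k\rangle$ and $\langle r_k,\log r_k\rangle$. By (15), (16), and Lemma B.1, these differ from
$$z\langle c,\alpha\rangle\qquad\text{and}\qquad z\log z\,\langle c,\alpha\rangle+\langle\rho,\log c\rangle$$
by $o(1)$ in $L^1(\mathbf Q)$, uniformly in $k<m$. The corresponding martingale sums have variance $O(M)$. Hence, in $\mathbf Q$-probability,
$$\frac1M\sum_{k\le m}\chi_{k-1}(X_k)\to x_T:=-\frac z{2u}\int_0^T(\ell_0'+\ell_1')\,dt,$$
$$\frac1M\log\frac{d\mathbf Q}{d\mathbf P}\to J_T:=x_T\log z-\frac12\int_0^T(\rho_0\ell_1+\rho_1\ell_0)\,dt .$$

By (13), $x_T\to x'$ as $T\to\infty$. By (14), the last integrand equals $\ell_0+\ell_1+(\ell_1-\ell_0)(\ell_1-\ell_0)'$. Its integral over $[0,\infty)$ is
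$$\Lambda(1+a_0)+\Lambda(1+a_1)-\frac12\log^2\frac{1+a_0}{1+a_1}. \tag{17}$$
When $a_0=a_1=u$, this is $2\Lambda(z)$. When $(a_0,a_1)=(a,1/a)$, its derivative with respect to $\log a$ is
$$\log(1+a)-\log(1+1/a)-\log a=0 .$$
So (17) equals its value at $a=1$, which is $2\Lambda(2)=2\Lambda(z)$.

In both cases $J_T\to x'\log z-\Lambda(z)=I(x')$. Choose $T$ with $x_T>x$ and $J_T<I(x)+\epsilon$, and take any $x_1\in(x,x_T)$. □

## REFERENCES

[1] P. Baldi and S. S. Venkatesh, "Random interactions in higher order neural networks," *IEEE Trans. Inform. Theory*, vol. 39, pp. 274–283, 1993.

[2] B. Derrida, "Random-energy model: Limit of a family of disordered models," *Phys. Rev. Lett.*, vol. 45, pp. 79–82, 1980.

[3] P. Baldi and Y. Rinott, "Asymptotic normality of some graph related statistics," *J. Appl. Probab.*, vol. 26, pp. 171–175, 1989.

[4] P. Baldi, Y. Rinott, and C. Stein, "A normal approximation for the number of local maxima of a random function on a graph," in *Probability, Statistics, and Mathematics*. New York: Academic Press, 1989.

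[5] S. Janson, "Large deviations for sums of partly dependent random variables," *Random Structures Algorithms*, vol. 24, pp. 234–248, 2004.

[6] S. N. Majumdar and O. C. Martin, "The statistics of the number of minima in a random energy landscape," arXiv:cond-mat/0609735, 2006.

[7] P. Sollich, S. N. Majumdar, and A. J. Bray, "Phase transition in a random minima model: Mean field theory and exact solution on the Bethe lattice," arXiv:0807.4386, 2008.

[8] S. Chatterjee and A. Dembo, "Nonlinear large deviations," *Adv. Math.*, vol. 299, pp. 396–450, 2016.

[9] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. New York: Springer, 1999.

[10] N. C. Wormald, "Differential equations for random processes and random graphs," *Ann. Appl. Probab.*, vol. 5, pp. 1217–1235, 1995.

[11] D. Galvin and P. Tetali, "On weighted graph homomorphisms," in *Graphs, Morphisms and Statistical Physics*, DIMACS Series, vol. 63, pp. 97–104, 2004.

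[12] E. Lubetzky and Y. Zhao, "On replica symmetry of large deviations in random graphs," *Random Structures Algorithms*, vol. 47, pp. 109–146, 2015.

[13] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, pp. 1893–1901, 1992.
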